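# Critical Thresholds for Almost Sure Convergence of Stochastic Gradient Methods with Clipping in a General Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with Euclidean clipping and additive noise converges almost surely (a.s.) once the clipping level $q$ exceeds the bound $\sigma$ on the gradient noise. We ask how large $q$ must be when both quantities are measured in another norm, such as the $\ell_1$ norm used by the Laplace mechanism. If the norm has Euclidean distortion $D$, then every clipping rule that preserves the direction of the sampled gradient needs $q=\Omega(\sigma\sqrt D)$, and standard clipping attains this order. Below it, SGD and its momentum variants can diverge on convex problems. For $\ell_1$ and $\ell_\infty$ in dimension $d$, the critical ratio $q/\sigma$ therefore grows like $d^{1/4}$. We compute it exactly for standard $\ell_\infty$ clipping, and find the sharp asymptotic constant for every $\ell_p$ with $p\ne2$. In these norms the best direction-preserving rule improves on standard clipping by the asymptotic factor $\sqrt e$. In contrast, Euclidean projection onto the norm ball converges for all $q\ge\sigma$, in every norm.

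## I. Introduction

A private stochastic gradient method bounds each sampled gradient and then perturbs it with noise proportional to the bound. The perturbation dictates the norm. Gaussian noise is calibrated to $\ell_2$ [2], Laplace noise to $\ell_1$ [3], and $K$-norm noise to an arbitrary norm [4]. The usual way to enforce the bound is to multiply the gradient by a scalar. Since the added variance grows like $q^2$, one wants the smallest level $q$ at which the method still converges.

For the Euclidean norm, Mukherjee and Liu [1] prove a.s. convergence of SGD, heavy ball and Nesterov's method whenever $q>\sigma$. Uniformly bounded noise was used earlier for finite-time bounds, for example in [5]. The condition $q>\sigma$ says that no sample is clipped near a stationary point, and this statement makes sense in every norm. It is natural to ask whether it suffices in every norm.

Earlier work does not answer this question. Koloskova, Hendrikx and Stich [6] quantify the bias of Euclidean clipping under bounded variance, with lower bounds that come from spurious zeros of the mean update. Chen, Wu and Hong [7] show that Euclidean clipping preserves descent under symmetric noise, and [8] treats a wider class of nonlinearities under symmetry. Other geometries have been studied through steepest-descent maps [9], singular-value clipping [10] and curvature-adapted clipping [11]. The cost of $\ell_1$ clipping discussed in [12] is the gap between the $\ell_1$ and $\ell_2$ balls. That cost is already absorbed into $\sigma$ here, because we measure the noise in the clipping norm.

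We show that a further cost remains, and that it is caused by preserving directions. The critical ratios $q/\sigma$ are as follows, where $\sim$ refers to $d\to\infty$.

| Norm | Standard clipping | Best direction-preserving rule | Projection |
|---|---|---|---|
| distortion $D$ | $\Theta(\sqrt D)$ | $\Theta(\sqrt D)$ | $1$ |
| $\ell_p$, $p\neq2$ | $\sim2^{-1/p}\sqrt{D/2}$ | $\sim2^{-1/p}\sqrt{D/(2e)}$ | $1$ |
| $\ell_1$ | $\sim d^{1/4}/\sqrt8$ | $\sim d^{1/4}/\sqrt{8e}$ | $1$ |
| $\ell_\infty$ | $\sqrt{(\sqrt d+1)/2}-1$ for $d\ge289$ | $d^{1/4}/\sqrt{2e}+O(1)$ | $1$ |

For standard $\ell_\infty$ clipping, the condition $q>\sigma$ suffices exactly when $d\le9$. The lower bound for arbitrary rules comes from a chain of two-point noise distributions, each of which limits how quickly the scalar weight can decay. We also show that standard clipping fails on a quadratic with condition number $3$, although its mean update has no spurious zero.

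## II. Preliminaries and Assumptions

**Problem statement.** We seek stationary points of $f:\mathbb R^d\to\mathbb R$ from clipped and perturbed stochastic gradients. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the clipping norm and $\|\cdot\|_*$ for its dual. Set
$$
D:=\frac{\max_{\|y\|=1}|y|}{\min_{\|y\|=1}|y|},\qquad \Lambda:=\frac{D+1}{2}.
$$
We call $D$ the distortion. For $\ell_p$ it equals $d^{|1/2-1/p|}$.

**Definition 1 (Clipping rule).** A *rule of level $q$* is a continuous map $C:\mathbb R^d\to\mathbb R^d$ with $\|C(y)\|\le q$ for all $y$, and $C(y)=y+o(\|y\|)$ as $y\to0$. It is a *rescaling rule* if $C(y)=w(y)y$ for a scalar function $w$.

The condition at the origin prevents one from lowering $q$ by shrinking the whole map. The weight $w$ need not be monotone, even, or a function of $\|y\|$. The standard rescaling rule is
$$
\operatorname{clip}_q(y):=\min\{1,q/\|y\|\}\,y .
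$$
We write $\operatorname{proj}_q$ for the Euclidean projection onto $\{\|y\|\le q\}$. The two maps coincide for the Euclidean norm.

**Definition 2 (Methods with clipping and additive noise).** Let $\beta\in[0,1)$, $v_1=0$ and
$$
g_t^{CN}:=C(\nabla f(x_t)+\xi_t)+q\zeta_t .
$$
The heavy-ball method (SHB-CN) is
$$
v_{t+1}=\beta v_t-\alpha_tg_t^{CN},\qquad x_{t+1}=x_t+v_{t+1}.
$$
Nesterov's method (SNAG-CN) is
$$
v_{t+1}=\beta(v_t-\alpha_tg_t^{CN}),\qquad x_{t+1}=x_t-\alpha_tg_t^{CN}+v_{t+1}.
$$
For $\beta=0$ both reduce to SGD-CN. These are the methods of [1], with a general rule $C$.

**Assumption 1 (Smoothness).** $f^*:=\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz in $|\cdot|$ for some $L$.

**Assumption 2 (Noise).** Fix $\sigma>0$. Call a random vector $\xi$ *admissible* if $\mathbb E\xi=0$ and $\|\xi\|\le\sigma$ a.s. Conditionally on the past $\mathcal F_t$, the vector $\xi_t$ is admissible. The $\zeta_t$ are identically distributed, centered and square integrable, and $\zeta_t$ is independent of $(\mathcal F_t,\xi_t)$.

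This covers Gaussian, Laplace and $K$-norm perturbations, as well as $\zeta_t=0$.

**Assumption 3 (Step sizes).** The $\alpha_t>0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Definition 3 (Safe and divergent rules).** A rule is *safe* if $\nabla f(x_t)\to0$ a.s. for all three methods, from every initial point, whenever Assumptions 1–3 hold.

It is *divergent* if there are a convex $f$ satisfying Assumption 1 and i.i.d. admissible two-point noise with the following property. For each method and all allowed $\beta$, $\alpha_t$ and $\zeta_t$, the initial point can be chosen so that $f(x_t)\to\infty$ with probability arbitrarily close to one.

Dividing the norm by $\sigma$ changes neither $D$ nor $q/\sigma$. **In all lemmas and proofs we therefore take $\sigma=1$.**

## III. Background and Lemmas on Alignment

We write $\mathbb E_t$ for expectation given $\mathcal F_t$ and use the following special case of the Robbins–Siegmund theorem [13].

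**Proposition 1.** Let $X_t,Y_t,Z_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t-X_t+Z_t$ and $\sum_tZ_t<\infty$ a.s. Then a.s. $Y_t$ converges and $\sum_tX_t<\infty$.

Define the *alignment* of a rule by
$$
\mathcal A(g,\xi):=\langle g,\mathbb E\,C(g+\xi)\rangle .
$$
Its nonnegativity is the pseudogradient condition of Polyak and Tsypkin [14]. Part (a) below adapts the supermartingale argument of [1], [15].

**Proposition 2 (Alignment criterion).**

(a) If $\mathcal A(g,\xi)>0$ for all $g\ne0$ and all admissible $\xi$, then $C$ is safe.

(b) If $\mathcal A(g,\xi)<0$ for some $g$ and some admissible two-point $\xi$, then $C$ is divergent.

*Proof.* There is a constant $Q$ with $\mathbb E_t|g_t^{CN}|^2\le Q^2$. For both momentum methods, convexity of $|\cdot|^2$ gives
$$
\mathbb E|v_{t+1}|^2\le\beta\,\mathbb E|v_t|^2+\frac{Q^2\alpha_t^2}{1-\beta}.
$$
Hence $\sum_t|v_t|^2<\infty$ a.s. Both methods also satisfy
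$$
z_{t+1}=z_t-\frac{\alpha_t}{1-\beta}g_t^{CN},\qquad z_t:=x_t+\frac{\beta}{1-\beta}v_t. \tag{1}
$$

(a) Let $A_t:=\langle\nabla f(x_t),\mathbb E_tg_t^{CN}\rangle\ge0$. By smoothness, for a constant $c$,
$$
\mathbb E_tf(z_{t+1})\le f(z_t)-\frac{\alpha_t}{1-\beta}A_t+c(\alpha_t^2+|v_t|^2).
$$
By Proposition 1, a.s. $f(z_t)$ converges and $\sum_t\alpha_tA_t<\infty$. Since $|\nabla f|^2\le2L(f-f^*)$ and $v_t\to0$, the sequence $\nabla f(x_t)$ is a.s. bounded.

The admissible laws form a weakly compact set, and $\mathcal A$ is jointly continuous in $g$ and the law. So $\mathcal A$ has a positive lower bound when $g$ ranges over a compact set not containing $0$. It follows that a.s., for every $\epsilon>0$,
$$
\sum_t\alpha_t\mathbf 1\{|\nabla f(x_t)|\ge\epsilon\}<\infty. \tag{2}
$$
Suppose $|\nabla f(x_j)|\ge2\epsilon$ for infinitely many $j$. By (2) there is a first $k>j$ with $|\nabla f(x_k)|<\epsilon$. By (1),
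$$
\frac{\epsilon}{L}\le|x_k-x_j|\le c'\Big(\sum_{t=j}^{k-1}\alpha_t+\Big|\sum_{t=j}^{k-1}\alpha_t\zeta_t\Big|+|v_j|+|v_k|\Big).
$$
The right side tends to zero, by (2) and the a.s. convergence of $\sum_t\alpha_t\zeta_t$. This is a contradiction.

(b) Let $f(x)=\phi(\langle g,x\rangle)$, where $\phi(s)=s^2/2$ for $|s|\le1$ and $\phi(s)=|s|-1/2$ otherwise. Let the $\xi_t$ be independent copies of $\xi$. On the half-space $\langle g,x\rangle\ge1$ we have $\nabla f=g$.

Run the method with $\nabla f(x_t)$ replaced by $g$, and put $S_t:=\langle g,x_t-x_1\rangle$. This process does not depend on $x_1$. By (1), it is the sum of $|\mathcal A(g,\xi)|\sum_{i<t}\alpha_i/(1-\beta)$, an $L^2$-bounded martingale, and a term tending to zero. Thus $S_t\to\infty$ a.s.

The true method coincides with this run on the event $\{\inf_tS_t\ge1-\langle g,x_1\rangle\}$, whose probability tends to one as $\langle g,x_1\rangle\to\infty$. ∎

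**Lemma 1.** A rule that is not divergent satisfies $C(y)=y$ for $\|y\|\le1$. In particular, its level is at least $1$.

*Proof.* Let $\xi$ be admissible and two-point. By Proposition 2(b), $\langle g,\mathbb EC(\epsilon g+\xi)\rangle\ge0$ for all $g$ and $\epsilon>0$. Letting $\epsilon\to0$ gives $\mathbb EC(\xi)=0$.

Now let $\xi$ equal $y$ with probability $\epsilon/(1+\epsilon)$ and $-\epsilon y$ otherwise, where $0<\epsilon\le1$. Then $C(y)=-C(-\epsilon y)/\epsilon$, which tends to $y$ as $\epsilon\to0$. ∎

Our upper bounds use *radial* rules $C(y)=\omega(\|y\|)y$, with $\omega$ positive and nonincreasing. For $g\ne0$ put
$$
r:=\|g\|,\qquad a:=\frac{|g|^2}{\|g\|_*},\qquad s:=\frac{\langle g,\xi\rangle}{\|g\|_*}.
$$
Then $|s|\le1$, $\mathbb Es=0$, and
$$
\mathcal A(g,\xi)=\|g\|_*\,\mathbb E\big[(a+s)\,\omega(\|g+\xi\|)\big]. \tag{3}
$$

**Lemma 2 (Radial rules).** One always has $a\ge r/\Lambda$. A radial rule is safe if, for every $r>0$,
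$$
\rho(r):=\frac{\omega((r-1)_+)-\omega(r+1)}{\omega((r-1)_+)+\omega(r+1)}<\frac r\Lambda . \tag{4}
$$

*Proof.* Choose $y,y'$ with $\|y\|=\|y'\|_*=1$, $\langle g,y\rangle=\|g\|_*$ and $\langle g,y'\rangle=\|g\|$. Then $|y||y'|\le D$ and $\langle y,y'\rangle\le1$. The matrix $2gg^\top/|g|^2-I$ is orthogonal, so
$$
\frac{2r}{a}=\frac{2\langle g,y\rangle\langle g,y'\rangle}{|g|^2}\le|y||y'|+\langle y,y'\rangle\le2\Lambda .
$$
This step is Buzano's inequality [16].

The weight in (3) lies between $m:=\omega(r+1)$ and $M:=\omega((r-1)_+)$. The integrand is therefore at least $\min\{m(a+s),M(a+s)\}$. This function is concave in $s$, so its mean is at least the average of its values at $s=\pm1$. If $a\ge1$, the average is positive. If $a<1$, it equals $\frac12(M+m)(a-\rho(r))$, which is positive by (4). Proposition 2(a) applies. ∎

## IV. Critical Threshold Analysis

### A. Projection

If a rule may change directions, the norm has no effect on the threshold.

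**Theorem 1 (Threshold for projection).** In every norm, $\operatorname{proj}_q$ is safe for all $q\ge\sigma$. Every rule of level $q<\sigma$ is divergent.

*Proof.* The second statement is Lemma 1. For the first, let $P:=\operatorname{proj}_q(g+\xi)$. It satisfies
$$
\langle g+\xi-P,\,y-P\rangle\le0\qquad\text{whenever }\|y\|\le q. \tag{5}
$$
Taking $y=\xi$ and using $\mathbb E\xi=0$ gives
$$
\mathcal A(g,\xi)=\mathbb E\langle g,P-\xi\rangle\ge\mathbb E|P-\xi|^2 .
$$
If the right side vanishes, then $P=\xi$ a.s. Taking expectations in (5) then gives $\langle g,y\rangle\le0$ on the whole ball, so $g=0$. Proposition 2(a) applies. ∎

For the Euclidean norm, this adds the endpoint $q=\sigma$ to the last-iterate theorem of [1].

### B. Standard Clipping

Define
$$
T(D):=\begin{cases}1,&1\le D\le3,\\[2pt] 1+\big(\sqrt{D-1}-\sqrt{(D+1)/2}\,\big)^2,&3\le D\le17,\\[2pt] \sqrt{(D+1)/2}-1,&D\ge17.\end{cases}
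$$

**Theorem 2 (Threshold for standard clipping).** In every norm, $\operatorname{clip}_q$ is safe if $q>T(D)\sigma$. In the $\ell_\infty$ norm, where $D=\sqrt d$, it is divergent if $q<T(D)\sigma$.

*Proof.* By Lemma 1 we may assume $q\ge1$. For $\omega(r)=\min\{1,q/r\}$,
$$
\rho(r)=\begin{cases}0,&r\le q-1,\\ (r+1-q)/(r+1+q),&q-1\le r\le q+1,\\ 1/r,&r\ge q+1.\end{cases}
$$
Thus $\Phi(q):=\inf_{r>q-1}r/\rho(r)$ can be computed over $q-1<r\le q+1$. With $k=r+1-q\in(0,2]$,
$$
\frac r{\rho(r)}=k+3q-1+\frac{2q(q-1)}k .
$$
Minimizing over $k$ gives $\Phi(q)=(\sqrt{2q}+\sqrt{q-1})^2$ for $q\le2$, and $\Phi(q)=(q+1)^2$ for $q\ge2$. This function is strictly increasing and satisfies $\Phi(T(D))=\max\{2,\Lambda\}$. So $q>T(D)$ implies (4).

Now consider $\ell_\infty$ with $1\le q<T(D)$. Then $\Phi(q)<\Lambda$, so some $r\in(q-1,q+1]$ has $r/\Lambda<\rho(r)<1$. Let $\mathbf e_1$ be the first coordinate vector and $\mathbf 1$ the all-ones vector. Take
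$$
g=\frac r{D+1}(D\mathbf e_1+\mathbf 1),\qquad \xi=\pm\mathbf 1\ \text{ with equal probabilities}.
$$
Then $\|g\|_\infty=r$, $\|g\|_1=rD$ and $|g|^2=2Dr^2/(D+1)$. Hence $a=r/\Lambda$ and $s=\pm1$. Moreover, $\|g+\mathbf 1\|_\infty=r+1$ and $\|g-\mathbf 1\|_\infty\le q$. By (3), the alignment has the sign of
$$
(a+1)\frac q{r+1}+(a-1)=\Big(1+\frac q{r+1}\Big)(a-\rho(r))<0 .
$$
Proposition 2(b) completes the proof. ∎

### C. Arbitrary Rescaling Rules

We next show that no other choice of weight avoids the growth $\sqrt D$. The obstruction is a long rectangle inside the unit ball.

**Lemma 3 (Chain bound).** Let $u,n$ be orthogonal vectors of equal Euclidean length, and let $\lambda,H>0$. Suppose that

- $\|y_1u+y_2n\|\ge|y_1|$ for all $y_1,y_2\in\mathbb R$;
- $\|y_1u+y_2n\|\le1$ whenever $|y_1|\le\lambda$ and $|y_2|\le H$.

Then every rescaling rule of level $q$ that is not divergent satisfies
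$$
q\ge e^{-1/2}\Big(\sqrt{\lambda H/2}-\tfrac72\lambda\Big).
$$

*Proof.* We use coordinates in the basis $(u,n)$ and omit the common factor $|u|^2$ from inner products. Put $R:=\sqrt{\lambda H/2}$. We may assume $R>\frac72\lambda$, which implies $H>2R$. Set
$$
h:=H-R>R,\qquad \Delta:=\frac{2\lambda h}{H}\le2\lambda,\qquad K:=\lfloor R/\Delta\rfloor .
$$
Consider the zigzag of points $P_k:=(k\Delta,(-1)^kh)$, $0\le k\le K$, and their weights $w_k:=w(P_k)$. Since $\|P_0\|\le1$, Lemma 1 gives $w_0=1$.

Fix $1\le k\le K$, suppose $w_{k-1}>0$, and write $r:=k\Delta\le R$. After changing the sign of $n$ if necessary, $P_{k-1}=(r-\Delta,-h)$ and $P_k=(r,h)$. Let $g+\xi$ take these two values with respective probabilities
$$
\theta=\frac{h-r}{2h},\qquad \theta'=\frac{h+r}{2h}.
$$
The mean is $g=(r-\theta\Delta,r)$. The noise takes the values $-\theta'(\Delta,2h)$ and $\theta(\Delta,2h)$. Since $\theta<\theta'\le H/(2h)$, both lie in the rectangle, so $\xi$ is admissible. Furthermore,
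$$
\langle g,P_{k-1}\rangle\le-r(h-r),\qquad 0<\langle g,P_k\rangle\le r(h+r).
$$
Proposition 2(b) forces $\theta w_{k-1}\langle g,P_{k-1}\rangle+\theta'w_k\langle g,P_k\rangle\ge0$. Therefore
$$
w_k\ge w_{k-1}\Big(\frac{h-k\Delta}{h+k\Delta}\Big)^2>0 .
$$
We multiply these inequalities, using $\log\frac{h+r}{h-r}\le\frac{2hr}{h^2-R^2}$ for $0\le r\le R$. Since $h^2-R^2=H(H-2R)$ and $\lambda H=2R^2$, we obtain
$$
-\log w_K\le\frac{2h\Delta K(K+1)}{h^2-R^2}\le\frac{2hR(R+\Delta)}{\Delta H(H-2R)}=\frac{R+\Delta}{2(R-\lambda)}\le\frac12+\frac{3\lambda}{2(R-\lambda)}.
$$
Finally, $\|P_K\|\ge K\Delta\ge R-2\lambda$, so
$$
q\ge w_K\|P_K\|\ge e^{-1/2}\Big(1-\frac{3\lambda}{2(R-\lambda)}\Big)(R-2\lambda)\ge e^{-1/2}\big(R-\tfrac72\lambda\big).\qquad∎
$$

The chain permits weights with Gaussian decay, which suggests a matching construction. For $B>0$ and $r_0\ge1$, define the *tapered rule* by $\omega=e^{-U}$, where
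$$
U(r):=\int_0^r\min\Big\{\frac{(t-r_0)_+}{B},\frac1t\Big\}\,dt. \tag{6}
$$
Until the two terms in the minimum meet, $\omega(r)=\exp(-(r-r_0)_+^2/(2B))$. This is a shifted form of the Welsch weight from robust regression [17]. Afterwards $r\omega(r)$ is constant. Since $te^{-t^2/(2B)}\le\sqrt{B/e}$, the tapered rule has level $r_0+\sqrt{B/e}$.

**Theorem 3 (Threshold for all rescaling rules).** In every norm, each rescaling rule of level $q<\sigma\sqrt D/15$ is divergent. There is a safe rescaling rule of level
$$
q=\sigma\Big(1+\sqrt{\frac{D+1}{2e}}\Big).
$$
In the $\ell_\infty$ norm, each rescaling rule of level $q<\sigma\big(d^{1/4}/\sqrt{2e}-3\big)$ is divergent.

*Proof.* For the tapered rule with $r_0=1$ and $B=\Lambda$, we have $U'\le r/\Lambda$ on $[0,r+1]$. Hence
$$
\rho(r)=\tanh\frac{U(r+1)-U((r-1)_+)}2\le\tanh\frac r\Lambda<\frac r\Lambda,
$$
and Lemma 2 shows that the rule is safe.

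For the general lower bound, Lemma 1 allows us to assume $D>1$. Let $u$ and $b$ have the smallest and largest Euclidean lengths on $\{\|y\|=1\}$. The unit ball contains the Euclidean ball of radius $|u|$, and both have $u$ on their boundary. A supporting hyperplane at $u$ is therefore orthogonal to $u$, which gives
$$
|\langle y,u\rangle|\le|u|^2\|y\|\qquad\text{for all }y.
$$
Consequently, the component of $b$ orthogonal to $u$ has norm at most $2$ and Euclidean length at least $(D-1)|u|$. Rescale it to a vector $n$ with $|n|=|u|$. Then
$$
|y_1|\le\|y_1u+y_2n\|\le|y_1|+\frac{2|y_2|}{D-1}. \tag{7}
$$
Apply Lemma 3 with $\lambda=1/2$ and $H=(D-1)/4$. A rescaling rule that is not divergent must have $4\sqrt e\,q\ge\sqrt{D-1}-7\ge\sqrt D-8$. Since also $q\ge1$, we get $\sqrt D\le(4\sqrt e+8)q<15q$.

For $\ell_\infty$ with $d\ge2$, apply Lemma 3 with $u=\mathbf e_1$, $n=(\mathbf 1-\mathbf e_1)/\sqrt{d-1}$, $\lambda=1$ and $H=\sqrt{d-1}$. It gives
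$$
q\ge\frac{(d-1)^{1/4}}{\sqrt{2e}}-\frac7{2\sqrt e}\ge\frac{d^{1/4}}{\sqrt{2e}}-3.\qquad∎
$$

**Remark 1 (Batching and preconditioning).** Averaging individually clipped gradients over a batch does not change $\mathcal A$, so it does not change these thresholds.

If $g_t^{CN}$ is multiplied by a fixed symmetric positive definite matrix $W$, the general bounds hold with $\langle\cdot,W\cdot\rangle$ in place of the Euclidean inner product. The smallest distortion obtainable in this way is the Banach–Mazur distance to $\ell_2^d$. For $\ell_p$ this distance is again $d^{|1/2-1/p|}$ [18], so no such preconditioner improves the order of the threshold.

### D. Sharp Constants for $\ell_p$

**Theorem 4 (Asymptotic thresholds).** Fix $p\in[1,\infty]$ with $p\ne2$, and $\eta\in(0,1)$. In the $\ell_p$ norm, put
$$
\tau:=2^{-1/p}\sqrt{D/2},\qquad D=d^{|1/2-1/p|}.
$$
The following hold for all sufficiently large $d$.

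(a) $\operatorname{clip}_q$ is divergent if $q\le(1-\eta)\tau\sigma$, and safe if $q\ge(1+\eta)\tau\sigma$.

(b) Every rescaling rule of level $q\le(1-\eta)\tau\sigma/\sqrt e$ is divergent. There is a safe tapered rule of level $(1+\eta)\tau\sigma/\sqrt e$.

*Proof.* Theorems 2 and 3 cover $p=\infty$. Let $p<\infty$ and $\lambda:=2^{-1/p}$.

*Lower bounds.* Put $j:=\mathbf 1-\mathbf e_1$ and $D_1:=(d-1)^{|1/2-1/p|}$. If $p<2$, take $u=j/\|j\|_p$ and $n=\mathbf e_1/D_1$. If $p>2$, take $u=\mathbf e_1$ and $n=j/|j|$. In both cases $u\perp n$, $|u|=|n|$, and
$$
\|y_1u+y_2n\|=\big(|y_1|^p+|y_2/D_1|^p\big)^{1/p}.
$$
Lemma 3 with $H=\lambda D_1$ gives the lower bound in (b).

For (a), take $r=(1-\eta)\tau+1$, $g=r(u+n)$ and $b=\lambda(u+D_1n)$. Let $\xi=\pm b$ with equal probabilities. The numbers $N_\pm:=\|g\pm b\|$ are at least $r-1\ge q$. The alignment is therefore negative exactly when
$$
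\frac{|g|^2}{\langle g,b\rangle}<\frac{N_+-N_-}{N_++N_-}.
$$
As $d\to\infty$ we have $r\to\infty$ and $r/D_1\to0$, so $N_+-N_-\to2\lambda$ and $N_++N_-\sim2r$. The left side is asymptotic to $2r/(\lambda D)$ and the right side to $\lambda/r$. Their ratio tends to $(1-\eta)^2<1$.

*Upper bounds.* Set $B:=(1+\eta)\lambda^2\Lambda$ and $r_0:=D^{1/4}$. We show that, for large $d$, every radial rule $\omega=e^{-U}$ with $U$ Lipschitz, $U(0)=0$ and
$$
0\le U'(t)\le\min\{(t-r_0)_+/B,\ 1/t\}\quad\text{a.e.} \tag{8}
$$
is safe. This class contains the tapered rule, and it contains $\operatorname{clip}_q$ whenever $q\ge r_0+\sqrt B$. Since $r_0=o(\tau)$ and $\sqrt B\sim\sqrt{1+\eta}\,\tau$, both upper bounds follow.

Suppose the claim fails. By Proposition 2(a), along a sequence $d\to\infty$ there are rules satisfying (8), vectors $g\ne0$ and admissible $\xi$ with $\mathcal A(g,\xi)\le0$. We use $r,a,s$ as in (3). All $o(1)$ terms below are deterministic.

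We have $r\to\infty$, since $r+1\le r_0$ would give $\mathcal A=|g|^2$. Define
$$
N:=\|g+\xi\|-r\in[-1,1],\qquad \psi(t):=1-\frac{\omega(r+t)}{\omega(r)}\quad(|t|\le1).
$$
The function $\psi$ is nondecreasing and vanishes at $0$. By (8), it is $\kappa$-Lipschitz, where
$$
\kappa:=\kappa_0e^{\kappa_0},\qquad \kappa_0:=\min\{r/B,\ B^{-1/2}\}\to0 .
$$
By (3), the inequality $\mathcal A\le0$ implies
$$
a(1-\kappa)\le\mathbb E[s\psi(N)]. \tag{9}
$$
The right side is at most $\kappa$. Hence $a\to0$ and, for large $d$,
$$
\frac{\|g\|\,\|g\|_*}{|g|^2}=\frac ra\ge(1-o(1))B\ge\frac D{10}. \tag{10}
$$
It suffices to prove the sharper estimate
$$
\mathbb E[s\psi(N)]\le\kappa(\lambda^2+o(1)). \tag{11}
$$
Indeed, (9), (11) and Lemma 2 would give $r/\Lambda\le a\le(1+o(1))\lambda^2r/B$, contradicting the choice of $B$. We write $g_S$ for the restriction of $g$ to a set $S$ of coordinates.

*Proof of (11) for $1<p<\infty$.* Let $p'$ be the conjugate exponent, and let $p_-<2<p_+$ be $p,p'$ in increasing order. The vector $\hat g:=g/|g|$ satisfies $\|\hat g\|_{p_+}\le1$ and $\|\hat g\|_{p_-}\le D$. By (10), it also satisfies $\|\hat g\|_{p_+}\ge1/10$ and $\|\hat g\|_{p_-}\ge D/10$. For $I:=\{i:|\hat g_i|>D^{-1/2}\}$,
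$$
\|\hat g_I\|_{p_-}\le\|\hat g_I\|_1\le\sqrt D,\qquad \|\hat g_{I^c}\|_{p_+}^{p_+}\le D^{-(p_+-2)/2}.
$$
Take $S=I$ if $p<2$ and $S=I^c$ if $p>2$. Then $\|g_S\|_p=o(\|g\|_p)$ and $\|g_{S^c}\|_{p'}=o(\|g\|_{p'})$. The second relation gives $|s|\le\|\xi_S\|_p+o(1)$.

Let $J$ be the gradient of $\|\cdot\|_p$ at $g$. It has $\|J\|_{p'}=1$ and $\|J_S\|_{p'}=(\|g_S\|_p/r)^{p-1}=o(1)$. The space $\ell_p$ is uniformly smooth [19]: the error in the first-order expansion of its norm at a unit vector is $o(t)$ for increments of norm at most $t$, uniformly in the vector. Applying this at $g/r$ gives $N=\langle J,\xi\rangle+o(1)$, so $|N|\le\|\xi_{S^c}\|_p+o(1)$.

Since $\|\xi_S\|_p^p+\|\xi_{S^c}\|_p^p\le1$, we conclude that
$$
|s\psi(N)|\le\kappa|s||N|\le\kappa\big(2^{-2/p}+o(1)\big).
$$

*Proof of (11) for $p=1$.* Write $s_-:=\max\{-s,0\}$. Since $\mathbb Es=0$ and $\psi$ is nondecreasing,
$$
\mathbb E[s\psi(N)]=\mathbb E[s(\psi(N)-\psi(1))]\le\kappa\,\mathbb E[s_-(1-N)].
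$$
Let $I:=\{i:|g_i|>\sqrt a\,\|g\|_\infty\}$, so that $\|g_I\|_1\le\sqrt a$. Define
$$
Y:=\frac{\langle g_I,\xi\rangle}{\|g\|_\infty},\qquad Z:=\sum_{i\notin I}\operatorname{sign}(g_i)\,\xi_i .
$$
Both variables are centered, $|Y|+|Z|\le1$, and $|s-Y|\le\sqrt a$. Treating $I$ and $I^c$ separately gives
$$
N\ge\|\xi_I\|_1+Z-2\|g_I\|_1\ge|Y|+Z-2\sqrt a .
$$
As $0\le1-N\le2$, it follows that
$$
s_-(1-N)\le Y_-(1-|Y|-Z)+4\sqrt a\le\tfrac14(1-Y-Z)+4\sqrt a .
$$
For the last inequality, put $k:=1-Y-Z\in[0,2]$. The inequality is immediate if $Y\ge0$. If $Y<0$, it follows from $|Y|(k-2|Y|)\le k^2/8\le k/4$. Taking expectations proves (11), since $\lambda^2=1/4$ and $a\to0$. ∎

## V. Last-Iterate Analysis on Quadratics

The objective in Proposition 2(b) grows linearly. We now show that strong convexity and symmetric noise do not lower the order of the threshold for standard clipping.

**Theorem 5 (Failure without a spurious equilibrium).** In any norm, suppose $2\sigma\le q\le\sigma\sqrt D/150$. There are a quadratic $f(x)=\frac12\langle x,Ax\rangle$ with $I\preceq A\preceq3I$ and i.i.d. symmetric admissible noise with the following properties.

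(a) The mean update $F(x):=-\mathbb E\operatorname{clip}_q(Ax+\xi)$ vanishes only at $x=0$.

(b) There are a nonempty open set $O$ and a constant $c$, independent of the step sizes and of $t_0$, such that SGD-CN with $\operatorname{clip}_q$ satisfies
$$
\mathbb P\Big(\inf_{t\ge t_0}|\nabla f(x_t)|>0\ \Big|\ \mathcal F_{t_0}\Big)\ge1-c\sum_{t\ge t_0}\alpha_t^2\qquad\text{on }\{x_{t_0}\in O\}.
$$

In particular, if $\zeta_t$ has full support, convergence fails with positive probability from every initial point, for all step sizes satisfying Assumption 3.

*Proof.* Take $u,n$ as in (7), and set
$$
h:=\frac{D-1}8,\qquad R:=\frac{\sqrt h}{10},\qquad b:=\tfrac34u+hn .
$$
Then $\|b\|\le1$, and the hypothesis gives $R\ge5q$. Let $\xi=\pm b$ with equal probabilities. Let $A$ act as $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ in the basis $(u,n)$, and as $2I$ on the orthogonal complement.

For $g=Ax\ne0$ we have $\|F(x)+g\|\le(\|g\|+1-q)_+<\|g\|$. This proves (a).

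*The mean field.* With $N_\pm:=\max\{q,\|g\pm b\|\}$,
$$
F(x)=\bar w\,(mb-g),\qquad \bar w:=\frac q2\Big(\frac1{N_+}+\frac1{N_-}\Big)\in(0,1],\qquad m:=\frac{N_+-N_-}{N_++N_-}.
$$
Here $|m|\le1/q\le1/2$. Let $X$ and $G$ be the $u$-coordinates of $x$ and $g$. The $n$-coordinate of $g$ is $2G-3X$. Along the vector field $F/\bar w$,
$$
\dot X=-G+\tfrac34m,\qquad \dot G=3X-4G+\big(h+\tfrac32\big)m. \tag{12}
$$
Let $V(x):=\max\{|X|,\ |X+G|+\frac12\}$. This is the maximum of four affine functions, and $\{V\le R\}$ meets the plane of $u,n$ in a parallelogram. We show that $F$ points strictly outward on each closed edge.

On the parallelogram, $|2G-3X|\le7R\le h$. So (7) gives
$$
|G\pm\tfrac34|\le\|g\pm b\|\le|G\pm\tfrac34|+\tfrac12 .
$$
It follows that $m=0$ for $|G|\le\frac12$, that $m\ge0$ for $G\ge\frac12$, and that $m\ge1/(3G)$ for $G\ge q+1$.

On the edge $X=R$ we have $G\le-\frac12$, so $\dot X\ge\frac12-\frac38>0$.

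On the edge $X+G=R-\frac12$ we have $-\frac12\le G\le2R-\frac12$, and (12) gives
$$
\dot X+\dot G=3R-\tfrac32-8G+\big(h+\tfrac94\big)m .
$$
If $G\le q+1$, this is at least $7q-\frac{19}2>0$. If $G\ge q+1$, it is at least $-13R+\frac{100}6R>0$. The other two edges follow because $F$ is odd.

Let $x^\perp$ denote the component of $x$ orthogonal to the plane. By compactness there is $\epsilon>0$ such that each of the four affine functions $\ell$ satisfies
$$
\langle\nabla\ell,F(x)\rangle>0\quad\text{whenever }\ \ell(x)\ge R,\ \ V(x)\le R+2\epsilon,\ \ |x^\perp|\le\epsilon. \tag{13}
$$

*The iterates.* Put $O:=\{V>R+\epsilon,\ |x^\perp|<\epsilon/2\}$. Write
$$
x_{t+1}=x_t+\alpha_tF(x_t)+\alpha_tM_t,
$$
where the $M_t$ are martingale differences with bounded conditional variance. Fix a small $\delta\le\min\{\frac12,\frac\epsilon2\}$. By Doob's inequality, the event
$$
\Big|\sum_{t=j}^k\alpha_tM_t\Big|\le\delta\qquad\text{for all }k\ge j\ge t_0 \tag{14}
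$$
has conditional probability at least $1-c\sum_{t\ge t_0}\alpha_t^2$. Taking $c\ge\delta^{-2}$, we may assume $\alpha_t\le\delta$ for $t\ge t_0$, since otherwise (b) is trivial. We work on (14), with $x_{t_0}\in O$.

The transverse component obeys $x^\perp_{t+1}=(1-2\alpha_t\bar w_t)x_t^\perp+\alpha_tM_t^\perp$, with factors in $[0,1]$. Summation by parts gives $|x_t^\perp|\le|x_{t_0}^\perp|+\delta\le\epsilon$ for all $t\ge t_0$.

Suppose $k>t_0$ is the first time that $V(x_k)<R$. Let $j<k$ be the last time that $V(x_j)\ge R+\epsilon$. For small $\delta$, one step changes $V$ by at most $\epsilon$, so $V(x_t)\le R+2\epsilon$ for $j\le t\le k$. Choose $\ell$ with $\ell(x_j)=V(x_j)$. Induction on $t$, using (13) and (14), gives
$$
\ell(x_t)\ge R+\epsilon-|\nabla\ell|\,\delta\ge R\qquad(j\le t\le k)
$$
when $\delta$ is small. This contradicts $V(x_k)<R$. Hence $V(x_t)\ge R>V(0)$ for all $t\ge t_0$, which proves (b).

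For the last statement, choose $t_0\ge2$ with $c\sum_{t\ge t_0}\alpha_t^2<1$. Full support gives $\mathbb P(x_{t_0}\in O)>0$. ∎

## VI. Conclusion

Euclidean clipping is both a projection and a rescaling, and its convergence at $q\ge\sigma$ comes from being a projection. In a norm of distortion $D$, projection retains that threshold, while rescaling requires a level of order $\sigma\sqrt D$. For a fixed noise mechanism, preserving directions therefore multiplies the injected variance by $\Theta(D)$ if convergence is to be guaranteed. For standard $\ell_1$ clipping the factor is asymptotically $\sqrt d/8$.

These are worst-case statements about fixed rules without memory. They do not cover error feedback or nonlinear processing of averaged clipped gradients. Theorem 5 concerns standard clipping only, and we do not know whether a different rescaling rule can have a smaller order of threshold on well-conditioned quadratics.

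## References

[1] A. Mukherjee and J. Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119, 2026.

[2] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *ACM CCS*, 2016.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

[4] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[5] J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In *ICLR*, 2020.

[6] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *ICML*, 2023.

[7] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. In *NeurIPS*, 2020.

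[8] A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajović, D. Jakovetić, and S. Kar. High-probability convergence bounds for online nonlinear stochastic gradient descent under heavy-tailed noise. In *AISTATS*, 2025.

[9] T. Pethick, W. Xie, M. Erdogan, K. Antonakopoulos, A. Silveti-Falls, and V. Cevher. Generalized gradient norm clipping & non-Euclidean $(L_0,L_1)$-smoothness. arXiv:2506.01913, 2025.

[10] A. Yukhimchuk, M. Kolar, M. Takáč, and S. Choudhury. Gradient clipping beyond vector norms: A spectral approach for matrix-valued parameters. arXiv:2605.11838, 2026.

[11] X. Xu, T. Ranbaduge, T. Rakotoarivelo, and D. Smith. Curvature-aware clipping: Mitigating bias in DPSGD via approximate second-order information. arXiv:2610.32175, 2026.

[12] M. Mohammady, Q. Yang, N. Stout, A. Samreen, H. Wang, C. J. Quinn, and Y. Hong. Lap2: Revisiting Laplace DP-SGD for high dimensions via majorization theory. arXiv:2602.23516, 2026.

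[13] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257, 1971.

[14] B. T. Polyak and Ya. Z. Tsypkin. Pseudogradient adaptation and training algorithms. *Automation and Remote Control*, 34, 1973.

[15] J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. In *COLT*, 2022.

[16] M. L. Buzano. Generalizzazione della diseguaglianza di Cauchy–Schwarz. *Rend. Sem. Mat. Univ. Politec. Torino*, 31, 1974.

[17] P. W. Holland and R. E. Welsch. Robust regression using iteratively reweighted least-squares. *Communications in Statistics – Theory and Methods*, 6, 1977.

[18] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

[19] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.
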